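# Weighted Abstract Path Packing: Integer Decomposition of Lattice Polyhedra with Monotone Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The lattice polyhedra of Hoffman and Schwartz [HS78] explain why many cut packing problems have integral optimal solutions. We study the blocking problem, which packs integer points of the polyhedron into given capacities. For general rank functions its integral and fractional optima can differ. We prove a min-max theorem for every monotone rank function, on every lattice. More generally, an integer vector that covers a sum of monotone ranks splits into integer vectors that cover the summands.

The theorem holds in a larger model, whose matrices may have unbounded negative entries. Its main axiom is that each column decreases at most once, by one unit, along any chain. The theorem also allows the summands to be coupled. Special cases include Hoffman's abstract Max Flow/Min Cut theorem, Dilworth's theorem, matroid union, Edmonds' branching theorem and matroid-based packing of arborescences. The larger model is totally dual integral, and all bounded faces of its polyhedra have regular unimodular triangulations. Within it, neither the axiom on columns nor monotonicity can be weakened. For 0/1 matrices we find the packing in oracle-polynomial time when the ranks are given in unary.

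## 1 Introduction

### 1.1 Overview

Many min-max theorems come in blocking pairs. Packing $s$-$t$ cuts is paired with packing $s$-$t$ paths. Packing rooted cuts is paired with packing arborescences, and the dual of the matroid greedy algorithm with packing bases. For fractional packings either member of a pair implies the other [Fulk71]. For integral packings this is false [Sey77].

Lattice polyhedra [HS78] give a common explanation for the first members of these pairs: the system $x\ge0$, $x(D)\ge r(D)$ over a suitable lattice of cuts $D$ is totally dual integral (TDI). McCormick and Peis [MP11] call its dual Weighted Abstract Cut Packing, and give a primal-dual algorithm for it. Their motivation is the case $r\equiv1$. There the minimal integer solutions are the paths of an abstract network [Hoff78], so they too can be packed integrally [Hoff74].

We ask whether this second half of the theory extends to other ranks. The problem is to pack as many integer solutions as possible into given capacities. We call it *Weighted Abstract Path Packing* (WAPP). Its weights are on the cuts, whereas those of Weighted Abstract Flow [Hoff74] are on the paths.

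Some restriction on $r$ is needed, because lattice polyhedra include matroid intersection. Take the graphic matroid of $K_4$ and the partition matroid given by its three perfect matchings. The common bases are the four stars. They have a fractional packing of value 2, but no two are disjoint.

We show that monotonicity of $r$ is enough. This is the hypothesis under which cuts can be packed greedily [Ko78, Fr99]. We work in a model of *cut systems* that contains all lattice polyhedra with monotone rank, and prove the following.

- Integer solutions for a sum of ranks split into integer solutions for the summands, even if the summands are coupled supermodularly (Theorem 3.1). For 0/1 matrices this gives a min-max formula for WAPP.
- A packing needs only linearly independent members, and every bounded face has a regular unimodular triangulation (Theorems 4.1 and 4.2). For 0/1 matrices a packing can be found in oracle-polynomial time with ranks in unary (Theorem 4.3).
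- The model is TDI (Theorem 5.1), so cut packing and path packing are both integral.
- The decomposition also holds for the packing variation of [HS78] and the ternary variation of [GH82], for monotone right-hand sides of one sign (Corollary 5.1).
- The model's chain condition on columns and its monotonicity condition on ranks are each necessary for the other (Theorem 5.2).

The closest earlier work extends Edmonds' branching theorem [Ed73]. Frank [Fr79], Szegő [Sz01], and Bérczi and Frank [BF08] pack covers of intersecting families. Leston-Rey and Wakabayashi [LW15] and Lee and Leston-Rey [LL16] treat such problems in Frank's framework of generalized kernel systems, and bound the number of distinct members of a packing. Their applications correspond to 0/1 matrices with 0/1 ranks, and we claim no novelty for the existence of packings in that case. Matroid constraints were added, in digraphs, by Durand de Gevigney, Nguyen and Szigeti [DNS13] and by Bérczi, Király and Kobayashi [BKK16].

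Our choice of a minimal tight cut comes from Lovász [Lo76], and our closures generalize the use of matroid spans in [DNS13]. The new step is a reduction operation on ranks that needs no graph and no distributivity. For polymatroids, the conclusions on independence and triangulations are due to Gijswijt and Regts [GR12] and to Backman and Liu [BL23].

### 1.2 The WAPP Model

Let $E$ be a set of $m\ge1$ *elements*. Let $(\mathcal L,\preceq)$ be a finite poset of *cuts* with a greatest member $\top$. Two cuts *intersect* if they have a common lower bound. We assume that intersecting cuts $D,T$ have a greatest common lower bound $D\wedge T$. Then $\mathcal L_A=\{D\mid D\succeq A\}$ is a lattice for every cut $A$, so intersecting cuts also have a join $D\vee T$. Sub- and supermodular inequalities are required only for intersecting pairs.

Each element $e$ has a *column* $a_e:\mathcal L\to\mathbb Z$ with $a_e(\top)=0$. A *drop* of $e$ is a pair $(B,D)$ with $B\prec D$ and $a_e(B)>a_e(D)$.

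**Definition 1.1 (Cut system).** These data form a *cut system* if, for every $e\in E$,

- **(A1)** $a_e$ is submodular;
- **(A2)** each drop $(B,D)$ of $e$ has $a_e(B)-a_e(D)=1$, and no two drops $(B,D)$, $(T,T')$ of $e$ have $D\preceq T$;
- **(A3)** if $(B,D)$ and $(T,T')$ are drops of $e$, then $B$ and $T$ intersect.

A *rank* is a nonincreasing supermodular function $r:\mathcal L\to\mathbb Z$ with $r(\top)=0$.

Thus from here on ranks are monotone and nonnegative. Axiom (A2) says that the total decrease of $a_e$ along any chain is at most one. Axiom (A3) is automatic when $\mathcal L$ is a lattice. Put $x(D)=\sum_e a_e(D)x_e$ and
$$P(r)=\{x\in\mathbb R^E_+\mid x(D)\ge r(D)\ \ \forall D\in\mathcal L\}.$$
The system is *binary* if all columns take values in $\{0,1\}$. We then write $S_D=\{e\mid a_e(D)=1\}$.

**Example 1.1.** In [HS78], $\mathcal L$ is a lattice whose members carry sets $S_D\subseteq E$ such that

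- (C1) $B\preceq C\preceq D$ implies $S_B\cap S_D\subseteq S_C$, and
- (C2) $S_{D\wedge T}\cup S_{D\vee T}\subseteq S_D\cup S_T$.

Let $r\ge0$ be integral, supermodular and monotone. Reverse the order if $r$ is nondecreasing, and add a new top with empty set and rank zero. Then (C1) gives (A2), and (C1–C2) give (A1). So every lattice polyhedron with monotone rank arises from a binary cut system.

**Example 1.2.** Let $(V,E)$ be a digraph, let $\mathcal L$ consist of the nonempty subsets of $V$, and let $S_X$ be the set of arcs entering $X$. Two sets entered by $e$ both contain its head, so (A3) holds. This is a binary cut system.

**Example 1.3.** Subtracting a rank from a column preserves (A1–A3), since it neither creates nor enlarges a drop. For instance, write $[\,\cdot\,]$ for an indicator and take $\mathcal L=2^V$ with
$$a_e(Y)=[v_e\notin Y]-\sum_{u\notin Y}q_{eu},\qquad r(Y)=\sum_{u\notin Y}b_u,$$
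where $q,b\ge0$ are integral. Then $P(r)$ is an integral Leontief substitution system [Ve68]: activity $e$ makes one unit of $v_e$ from $q_{eu}$ units of each $u$.

## 2 Preliminaries

A *tuple* is a sequence $\mathbf D=(D_1,\dots,D_k)$ of cuts with a common lower bound. Tuples are ordered componentwise. We write $\bar D=(D,\dots,D)$, and $\mathbf D[i\to C]$ for $\mathbf D$ with its $i$th entry replaced by $C$.

A *joint rank* is a nonincreasing integer function $R$ on tuples, with $R(\bar\top)=0$, that is supermodular on each lattice $\mathcal L_A^k$. Its *diagonal* $\rho(D)=R(\bar D)$ is a rank. The basic example is $R(\mathbf D)=\sum_i r_i(D_i)$ for ranks $r_i$, which we call *separable*.

**Lemma 2.1.** *For each cut $T$, the tuples $\mathbf C\succeq\bar T$ with $R(\mathbf C)=\rho(T)$ have a greatest member $T^*=(T^1,\dots,T^k)$. Moreover:*

*(i) $T\preceq U$ implies $T^*\preceq U^*$.*

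*(ii) If $T,D$ intersect and $\rho(T)+\rho(D)=\rho(T\wedge D)+\rho(T\vee D)$, then $T^i\wedge D\preceq(T\wedge D)^i$ for all $i$.*

*Proof.* Let $\mathbf C,\mathbf C'\succeq\bar T$ with $R(\mathbf C)=\rho(T)$. Monotonicity gives $R(\mathbf C\wedge\mathbf C')=R(\mathbf C)$. Supermodularity and monotonicity then give $R(\mathbf C\vee\mathbf C')=R(\mathbf C')$. So the tuples in question are closed under joins, and $T^*$ exists. Taking $\mathbf C=T^*$ and $\mathbf C'=\bar U$ gives (i).

For (ii), we have
$$\rho(T)+\rho(D)=R(T^*)+R(\bar D)\le R(T^*\wedge\bar D)+R(T^*\vee\bar D)\le\rho(T\wedge D)+\rho(T\vee D).$$
Equality holds throughout, so $R(T^*\wedge\bar D)=\rho(T\wedge D)$. ∎

### 2.1 Reducing a Rank

Suppose that one copy of $e$ is given to part $i$ of a decomposition. The remaining requirement $R(\mathbf D)-a_e(D_i)$ is usually not monotone. We replace it by
$$R^{e,i}(\mathbf D)=\max_{C\succeq D_i}\big(R(\mathbf D[i\to C])-a_e(C)\big).$$

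**Lemma 2.2.** *$R^{e,i}$ is a joint rank, and $R^{e,i}(\mathbf D)-R(\mathbf D)+a_e(D_i)\in\{0,1\}$.*

*Proof.* Monotonicity and $R^{e,i}(\bar\top)=0$ are immediate. Let $C,C'$ attain the maxima for $\mathbf D,\mathbf D'\in\mathcal L_A^k$. Then $C\wedge C'$ and $C\vee C'$ are candidates for $\mathbf D\wedge\mathbf D'$ and $\mathbf D\vee\mathbf D'$. So supermodularity follows from that of $R$ and from (A1).

The lower bound 0 comes from $C=D_i$. The upper bound 1 holds because $R(\mathbf D[i\to C])\le R(\mathbf D)$ and $a_e(D_i)-a_e(C)\le1$. ∎

For $k=1$ we write $r^e$. For a word $\sigma=e_1\cdots e_l$ over $E$, let $r^\sigma=(\cdots(r^{e_1})\cdots)^{e_l}$, and let $\chi(\sigma)\in\mathbb Z_+^E$ count the letters of $\sigma$. We say that $\sigma$ *completes* $r$ if $r^\sigma\equiv0$. By Lemma 2.2,
$$\sigma\text{ completes }r\ \Longrightarrow\ \chi(\sigma)\in P(r).\tag{1}$$

### 2.2 Accessing a Binary Cut System via an Oracle

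Only Theorem 4.3 needs a model of computation. There we are given the list of minimal cuts. We can read off $S_D$ and the ranks of a given cut $D$, and we can call the following oracle.

> $\mathcal O(D,F)$, given a cut $D$ and $F\subseteq E$, returns the least cut $C\succeq D$ with $S_C\cap F=\emptyset$.

This cut exists, since by (A1) the cuts of $\mathcal L_D$ avoiding $F$ form a sublattice containing $\top$.

We use two published results. Suppose that a binary cut system is a lattice, that we can evaluate a rank $r$, and that we can find the least cut avoiding any given set. Then the two-phase greedy algorithm [Ko78, Fr99] minimizes any nonnegative linear function over $P(r)$, or finds $P(r)$ empty, in oracle-polynomial time. By the equivalence of optimization and separation [GLS88], we get:

> **(Mem)** Under these assumptions, $x\in P(r)$ can be tested in oracle time polynomial in $m$, $\log(1+\max r)$ and the encoding length of $x$.

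## 3 The Decomposition Theorem

**Theorem 3.1.** *Let $R$ be a joint rank on a cut system, with diagonal $\rho$, and let $x\in\mathbb Z_+^E$. There are $x_1,\dots,x_k\in\mathbb Z^E_+$ with $x=x_1+\dots+x_k$ and*
$$x_1(D_1)+\dots+x_k(D_k)\ge R(D_1,\dots,D_k)\quad\text{for all tuples}\tag{2}$$
*if and only if $x\in P(\rho)$.*

**Idea of the proof:** For polymatroids one can take $x_1$ to be any vertex of the polytope of fractional choices. We cannot expect this here. Already for two $s$-$t$ paths, optimizing over the integral choices of $x_1$ contains the directed two disjoint paths problem. Instead we hand out $x$ one unit at a time, reducing $R$ after each unit. The next lemma, proved in Section 3.1, says that we never get stuck.

**Lemma 3.1.** *If $x\in P(\rho)$ is integral and $\rho\not\equiv0$, then there are $e$ and $i$ such that $x-\chi(e)\in P(\rho')$, where $\rho'$ is the diagonal of $R^{e,i}$.*

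*Proof of Theorem 3.1.* Necessity is (2) at the tuples $\bar D$. For sufficiency we use induction on $\sum_e x_e$.

If $\rho\equiv0$ then $R\equiv0$, as every tuple lies above some $\bar A$. We take $x_1=x$ and all other parts zero.

Otherwise choose $e,i$ by Lemma 3.1, and decompose $x-\chi(e)$ for $R^{e,i}$ by induction. Add $\chi(e)$ to $x_i$. Since $R^{e,i}(\mathbf D)+a_e(D_i)\ge R(\mathbf D)$, this gives (2). ∎

**Corollary 3.1.** *(i) For ranks $r_1,\dots,r_k$ on a cut system,*
$$P(r_1+\dots+r_k)\cap\mathbb Z^E=(P(r_1)\cap\mathbb Z^E)+\dots+(P(r_k)\cap\mathbb Z^E).$$

*(ii) For each $x$ in this set there are words $\sigma_i$ completing $r_i$ with $x-\sum_i\chi(\sigma_i)\in P(0)$.*

*(iii) Let the system be binary, let $r\not\equiv0$ be a rank, and let $u\in\mathbb Z^E_+$. The maximum number of integer points of $P(r)$, with repetition, whose sum is at most $u$ equals*
$$\min\{\lfloor u(D)/r(D)\rfloor\mid r(D)>0\}.$$

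*Proof.* Take $R$ separable. Setting $D_j=\top$ for $j\ne i$ in (2) gives (i). The reduction $R^{e,i}$ is again separable, with $r_i$ replaced by $r_i^e$. So iterating Lemma 3.1 gives (ii). In (iii), the minimum is clearly an upper bound. If it equals $k\ge1$, then $u\in P(kr)$ and (i) applies. ∎

### 3.1 The Choice of Element

We now prove Lemma 3.1. Put $\mathrm{gap}(D)=x(D)-\rho(D)\ge0$, and call $D$ *tight* if $\mathrm{gap}(D)=0$. The gap is the sum of the submodular functions $-\rho$ and $x_ea_e$. Hence:

> **(Mod)** If $T,D$ are tight and intersect, then $T\wedge D$ and $T\vee D$ are tight. The modular equality holds on this pair for $\rho$, and for each $a_e$ with $x_e>0$.

**Step 1: Choosing $e$.** Call a cut $D$ *active* if some $B\prec D$ has $\rho(B)>\rho(D)$. The cut $\top$ is tight and active. Let $D$ be a minimal tight active cut. Let $B$ be maximal subject to $B\preceq D$ and $\rho(B)>\rho(D)$. Then
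$$x(B)\ge\rho(B)>\rho(D)=x(D).$$
So we can choose $e$ with $x_e>0$ such that $(B,D)$ is a drop of $e$. Below, all drops are drops of $e$.

**Step 2: Choosing $i$.** Put $B_j=B^j\wedge D$, $M_0=D$ and $M_j=M_{j-1}\wedge B_j$. We have $B\preceq M_k\preceq D$ and $\bar M_k\preceq B^*$. Thus $\rho(M_k)=\rho(B)$, and the maximality of $B$ gives $M_k=B$.

It follows that $a_e(M_k)>a_e(M_0)$. Choose $i$ with $a_e(M_i)>a_e(M_{i-1})$, and put $C=B_i\vee M_{i-1}$. By (A1),
$$a_e(B_i)-a_e(C)\ge a_e(M_i)-a_e(M_{i-1})>0.$$
So $(B_i,C)$ is a drop, and $C\preceq D$.

**Step 3: There is no drop $(T,T')$ with $T$ tight and $T'\preceq T^i$.** Suppose that there is one. By (A3), $T$ intersects $B$, and hence $D$. By (A2), $D\not\preceq T$. So $W=T\wedge D$ is tight and strictly below $D$, and therefore it is not active.

The cuts $W$ and $B$ intersect, as both lie above $T\wedge B$. Since $W$ is not active, $\rho(W\wedge B)=\rho(W)$. Supermodularity now gives $\rho(W\vee B)\ge\rho(B)$. As $W\vee B\preceq D$, the maximality of $B$ gives $W\preceq B$.

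By (Mod) and Lemma 2.1,
$$T'\wedge D\preceq T^i\wedge D\preceq W^i\preceq B^i.$$
Hence $T'\wedge D\preceq B_i$, and we have the chain
$$T\wedge D\ \preceq\ T'\wedge D\ \preceq\ B_i\ \prec\ C\ \preceq\ T\vee D\ \preceq\ T'\vee D.$$
Its middle pair is a drop. By (A2), neither its first pair nor its last pair is a drop. Using (A1), this fact, and (Mod) in turn,
$$a_e(T')+a_e(D)\ge a_e(T'\wedge D)+a_e(T'\vee D)\ge a_e(T\wedge D)+a_e(T\vee D)=a_e(T)+a_e(D).$$
This contradicts $a_e(T)>a_e(T')$.

**Step 4: Feasibility.** We have $x-\chi(e)\ge0$. By the definition of $R^{e,i}$, it remains to show for all $T\preceq T'$ that
$$\mathrm{gap}(T)+\big(\rho(T)-R(\bar T[i\to T'])\big)+\big(a_e(T')-a_e(T)\big)\ge0.$$
The first two terms are nonnegative integers, and the third is at least $-1$. If the first two vanish, then $T$ is tight and $T'\preceq T^i$. In that case the third is nonnegative by Step 3. This proves Lemma 3.1. ∎

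## 4 Packing with Few Paths

A packing may have exponentially many members, so we want to list it with multiplicities.

**Theorem 4.1.** *Let $r_1,\dots,r_k$ be ranks on a cut system, let $n_1,\dots,n_k$ be positive integers, and let $x\in P(\sum_i n_ir_i)$ be integral. Then*
$$x=z+\sum_{i,j}\lambda_{ij}p_{ij},\qquad\sum_j\lambda_{ij}=n_i,$$
*with integer points $z\in P(0)$ and $p_{ij}\in P(r_i)$, and positive integers $\lambda_{ij}$. Moreover, the vectors $(p_{ij},\mathbf e_i)\in\mathbb R^{m+k}$ are linearly independent, where $\mathbf e_i$ is the $i$th unit vector.*

### 4.1 Detailed Algorithm

A *node* is a pair $\tau=(i,\sigma)$ such that no proper prefix of the word $\sigma$ completes $r_i$. We put $r^\tau=r_i^\sigma$ and $\chi(\tau)=\chi(\sigma)$. The node is a *leaf* if $r^\tau\equiv0$. Otherwise it has a child $\tau e=(i,\sigma e)$ for each $e\in E$. We order the nodes by the length of their words, and lexicographically within each length.

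The algorithm keeps a mass $\mu(\tau)\ge0$ on each node, subject to
$$\hat x:=x-\sum_\tau\mu(\tau)\chi(\tau)\ \in\ P\Big(\sum_\tau\mu(\tau)r^\tau\Big).\tag{Inv}$$
Let $s(D)$ be the slack of cut $D$ in (Inv).

**Initialization:** Put mass $n_i$ on each root $(i,\emptyset)$.

**General step:** Take the next non-root node $\nu=\tau e$ in the order. Move the largest real amount $\theta_\nu\le\mu(\tau)$ from $\tau$ to $\nu$ that preserves (Inv).

**Lemma 4.1.** *Every $\theta_\nu$ is an integer, and after finitely many steps all mass is on leaves.*

*Proof.* Moving $\theta$ lowers $\hat x_e$ by $\theta$. It lowers $s(D)$ by $\theta\delta(D)$, where
$$\delta(D)=a_e(D)+r^{\tau e}(D)-r^\tau(D)\in\{0,1\}$$
by Lemma 2.2. So $\theta_\nu$ is the minimum of $\mu(\tau)$, $\hat x_e$, and the values $s(D)$ with $\delta(D)=1$. By induction it is an integer. Note that $\hat x$ and $s$ never increase.

Suppose that a non-leaf $\tau$ still has mass just after its last child is processed. Apply Corollary 3.1(ii) to $\hat x$, with one rank for each unit of mass. A unit at $\tau$ receives a nonempty word; let $e$ be its first letter. By (1), moving this unit to $\tau e$ preserves (Inv). But $\mu(\tau)$, $\hat x$ and $s$ have not increased since $\tau e$ was processed. So $\theta_{\tau e}$ was not maximal, a contradiction.

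Finally, $\hat x\ge0$ implies that nodes with positive mass have length at most $\sum_e x_e$. So the algorithm is finite. ∎

### 4.2 Independence and Triangulations

A *packing* is a finitely supported real vector $\lambda'\ge0$ on the leaves such that the leaves descending from root $i$ have total weight $n_i$, and $x-\sum_\tau\lambda'_\tau\chi(\tau)\in P(0)$. Let $\lambda'[\nu]$ be the total weight of the leaves equal to or descending from $\nu$. The algorithm ends with an integral packing $\lambda$, and $\lambda[\nu]=\theta_\nu$ for non-roots $\nu$.

**Lemma 4.2.** *Let $\lambda'\neq\lambda$ be a packing, and let $\nu$ be the first node with $\lambda'[\nu]\ne\lambda[\nu]$. Then $\lambda'[\nu]<\lambda[\nu]$.*

*Proof.* The node $\nu$ is not a root. Move the $\lambda'$-weight of each leaf back to the last node on its path from the root that is not later than $\nu$ in the order. The deleted suffix completes the rank of that node. So by (1) the resulting masses satisfy (Inv).

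Since $\lambda'[\cdot]$ and $\lambda[\cdot]$ agree before $\nu$, these are exactly the masses that the algorithm would reach by moving the amount $\lambda'[\nu]$ at step $\nu$. Hence $\lambda'[\nu]\le\theta_\nu=\lambda[\nu]$. ∎

*Proof of Theorem 4.1.* Take the vectors $\chi(\tau)$ for $\tau$ in the support of $\lambda$. By (1) and Lemma 4.1, only independence remains. Suppose that $\gamma\neq0$ is a linear dependence. Then $\lambda\pm\varepsilon\gamma$ are both packings for small $\varepsilon>0$. They first differ from $\lambda$ at the same node, in opposite directions. This contradicts Lemma 4.2. ∎

A triangulation is *regular* if it is induced by lifting its points to suitable heights. It is *unimodular* if, for each simplex with vertices $p_j$, every integer point in the cone generated by the $(p_j,1)$ is an integer combination of them.

**Theorem 4.2.** *If $r$ is a rank on a cut system, then every nonempty bounded face $Q$ of $P(r)$ has a regular unimodular triangulation.*

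*Proof.* Take $k=1$, and let $S$ be the finite set of leaves $\tau$ with $\chi(\tau)\in Q$. Let $Q$ be the set of minimizers of $c^Tx$ over $P(r)$. As $Q$ is bounded, $c^Tz>0$ for all nonzero $z$ in the recession cone $P(0)$. So for integers $n\ge1$ and integral $x\in nQ$, the packings are exactly the solutions of
$$\sum_{\tau\in S}\lambda'_\tau(\chi(\tau),1)=(x,n),\qquad\lambda'\ge0.\tag{3}$$
In particular $Q$ is the convex hull of the points $\chi(\tau)$, $\tau\in S$.

Let $\mathrm{pos}(\nu)$ be the position of $\nu$ in the order. Define heights $w\in\mathbb R^S$ by $w^T\gamma=\sum_\nu\varepsilon^{\mathrm{pos}(\nu)}\gamma[\nu]$. Up to scaling, the matrix of (3) has finitely many circuits $\gamma$. Choose $\varepsilon>0$ so small that, for each of them, $w^T\gamma$ has the sign of the first nonzero $\gamma[\nu]$.

If $\lambda'\neq\lambda$ solves (3), then $\lambda'-\lambda$ is a conformal sum of circuits $\gamma$. Each $\lambda+\gamma$ solves (3), so $w^T\gamma<0$ by Lemma 4.2. Thus the integral vector $\lambda$ is the unique maximizer of $w$ over (3).

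Now consider the subdivision of $Q$ given by the upper hull of the heights $w$. Any solution of (3) supported on the points of one upper face is a maximizer. Uniqueness shows that these points are affinely independent. Integrality shows that their simplex is unimodular. ∎

### 4.3 Polynomial Algorithm for Binary Cut Systems

Let $r_{\max}\ge1$ be an upper bound on all $r_i$.

**Theorem 4.3.** *For a binary cut system accessed as in Section 2.2, a decomposition as in Theorem 4.1 with at most $m+k-1$ points $p_{ij}$ can be found in oracle time polynomial in $m$, $k$, $r_{\max}$, the number of minimal cuts, and the encoding lengths of $x$ and the $n_i$.*

*Proof.* We first evaluate reduced ranks. For $\sigma=e_1\cdots e_l$,
$$r^\sigma(D)=\max\Big\{r(C_1)-\sum_{j=1}^l a_{e_j}(C_j)\ \Big|\ D\preceq C_l\preceq\dots\preceq C_1\Big\}.$$
These sequences form a sublattice of $\mathcal L_D^l$. With elements $j=1,\dots,l$ and columns $a_{e_j}(C_j)$, it is a binary cut system. Its least member avoiding a given set is found by computing $C_l,\dots,C_1$ in turn with $\mathcal O$.

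For an integer $t\ge0$, the function $\max\{r(C_1)-t,0\}$ is a rank on this system. Indeed, the supermodular inequality is inherited when both arguments have positive value, and follows from monotonicity otherwise. Now $r^\sigma(D)\le t$ if and only if the all-ones vector is feasible for this rank. So (Mem) and binary search compute $r^\sigma(D)$ in time polynomial in $l$ and the input size.

We can therefore test (Inv) by applying (Mem) to $\mathcal L_A$ for each minimal cut $A$. Each $\theta_\nu$ is then found by binary search.

Before starting, lower the coordinates of $x$ by binary search until it is a minimal integer point of $P(\sum_i n_ir_i)$. The surplus becomes $z$. By minimality the algorithm leaves no further remainder, and each $p_{ij}$ is a minimal integer point of $P(r_i)$. So its entries are at most $r_{\max}$, and its word has length at most $mr_{\max}$.

Every node that receives mass lies on the path from a root to one of at most $m+k$ final leaves. Skipping the children of nodes without mass, we compute at most $(m+k)m^2r_{\max}$ step lengths.

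If the minimal $x$ is zero, there are just $k$ points $p_{ij}$. Otherwise some tight cut $D$ has $S_D\neq\emptyset$. Then $p_{ij}(D)=r_i(D)$ for all $i,j$, so the independent vectors $(p_{ij},\mathbf e_i)$ lie in a hyperplane of $\mathbb R^{m+k}$ through the origin. ∎

The bound $m+k-1$ agrees with the one in [LL16] for branchings and bi-set systems.

## 5 Scope of the Model

### 5.1 Cut Packing Remains Integral

In [HS78], uncrossing leaves a totally unimodular matrix. This fails for cut systems because of their large entries, so we round instead.

**Theorem 5.1.** *For a rank $r$ on a cut system, the system $x\ge0$, $x(D)\ge r(D)$ $(D\in\mathcal L)$ is TDI.*

*Proof.* Let $c$ be integral, and suppose that
$$\max\Big\{r^Ty\ \Big|\ y\ge0,\ \sum_Dy_Da_e(D)\le c_e\ \ \forall e\Big\}$$
has an optimal solution. Fix a linear extension of $\mathcal L$, lowest cuts first. Among the optimal solutions with one fixed value of $\sum_Dy_D$, take the lexicographically largest $y$.

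Intersecting cuts in its support are comparable, since otherwise we could shift weight to their meet and join. So the support together with $\top$ forms a tree $\mathcal F$ rooted at $\top$. Write $D^+$ for the parent of $D$.

We claim that on $\mathcal F$ each column has the form $a_e=\mathbf 1_{I_e}-s_e$. Here $I_e$ is a possibly empty upward path in the tree, and $s_e\ge0$ is integral and nonincreasing.

By (A3) and (A2), at most one pair $(D,D^+)$ is a drop of $e$. If there is none, take $I_e=\emptyset$. Otherwise take
$$I_e=\{C\in\mathcal F\mid C\preceq D,\ a_e(C)=a_e(D)\}.$$
Each $C\in I_e$ gives a drop $(C,D^+)$, so $I_e$ is a chain by (A3). It is a path because $a_e$ is nondecreasing below $D$. The function $\mathbf 1_{I_e}$ increases only on tree edges where $a_e$ increases, and it decreases on $(D,D^+)$. So in both cases $s_e=\mathbf 1_{I_e}-a_e$ is nonincreasing. It vanishes at $\top$, which proves the claim.

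The dual constraints now read $y(I_e)\le c_e+s_e^Ty$. Take an integer $N\ge\max_Dy_D$, and put
$$Y=\{y'\in[0,N]^{\mathcal F}\mid y'(I_e)\le c_e+\lceil s_e^Ty\rceil\ \ \forall e\}.$$
Then $y\in Y$. Let $\hat y$ be the lexicographically largest point of $Y$. It is obtained by raising the variables in turn, so it is integral.

This point maximizes $s^Ty'$ over $Y$ for every nonincreasing $s\ge0$. To see this, let $y'$ be the lexicographically largest maximizer, and suppose that it first differs from $\hat y$ at $D$. Raise $y'_D$ slightly. Lower $y'$ by the same amount at the nearest proper ancestor $C$ with $y'_C>0$, if there is one. A path that contains $D$ but not such a $C$ has smaller load under $y'$ than under $\hat y$, so we stay in $Y$. The objective does not decrease, contradicting the choice of $y'$.

Hence $r^T\hat y\ge r^Ty$. Also $s_e^T\hat y\ge\lceil s_e^Ty\rceil$ by integrality, so $\hat y(I_e)\le c_e+s_e^T\hat y$. Thus $\hat y$ is an integral optimal dual solution. ∎

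### 5.2 Abstract Networks

An *abstract network* [Hoff74] is a family of nonempty linearly ordered subsets of $E$, called paths, with the following property. Whenever $e\in P\cap Q$, some path $P\times_eQ$ lies in the union of $P$ up to $e$ and $Q$ from $e$ on. We check that the minimal sets meeting all paths, its *minimal cuts*, always fit Example 1.1.

Each $e$ in a minimal cut $C$ has a *private* path, which meets $C$ only in $e$. Put $C\preceq C'$ if on every path the first element of $C\cup C'$ is in $C$. This relation is transitive.

Equivalently, on every path the last element of $C\cup C'$ is in $C'$. For if $C\preceq C'$ and $e\in C\setminus C'$ is last on $Q$, let $P$ be private for $e\in C$. Then $P\times_eQ$ misses $C'$, which is impossible. The converse follows by reversing all paths.

Let $B\preceq C\preceq D$ and $e\in B\cap D$. Take $P$ private for $e\in B$ and $Q$ private for $e\in D$. Then $P\times_eQ$ can meet $C$ only in $e$, so $e\in C$. This is (C1), and the case $D=B$ gives antisymmetry.

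Given $C,C'$, let $M$ be the set of first elements of $C\cup C'$ on paths. Let $N$ be the set of last elements of $M$ on paths. Both sets meet all paths. For $e\in M$, fix a path $P_e$ on which $e$ is the first element of $C\cup C'$.

- If $e$ is the last element of $M$ on $Q$, then $P_e\times_eQ$ meets $M$ only in $e$. So $N$ is minimal.
- If the last element $e$ of $N\cup C$ on $Q$ were not in $C$, then $P_e\times_eQ$ would miss $C$. So $N\preceq C$, and likewise $N\preceq C'$.
- Let $B\preceq C,C'$. Suppose that the last element $e$ of $B\cup N$ on $Q$ is not in $N$. With $P$ private for $e\in B$, the path $P\times_eQ$ misses $M$, which is impossible. So $B\preceq N$.

Thus $C\wedge C'=N\subseteq C\cup C'$. Joins are symmetric, so (C2) holds. A set that meets all minimal cuts contains a path. Hence Corollary 3.1(iii) with $r\equiv1$ below $\top$ is Hoffman's integral abstract Max Flow/Min Cut theorem.

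### 5.3 Branchings

In Example 1.2, let $r_i(X)=[X\cap V_i=\emptyset]$ for nonempty root sets $V_i$. Then Corollary 3.1(i) is Edmonds' disjoint branchings theorem.

The theorem of [DNS13] uses a joint rank that is not separable. Let $h$ be the rank function of a matroid on $K=\{1,\dots,k\}$. Place root $i$ at node $\pi(i)$, and put $K_X=\pi^{-1}(X)$. Assume that each $K_{\{v\}}$ is independent, and that at least $h(K)-h(K_X)$ arcs enter each nonempty $X$. The theorem gives arc-disjoint arborescences, one from each root, such that the roots reaching any node form a base.

To derive it, delete arcs until the digraph is minimal with these properties. Apply Theorem 3.1 to the all-ones vector and
$$R(X_1,\dots,X_k)=h(K)-h(\{i\mid\pi(i)\in X_i\}).$$
Fix a node $v$, and let $X_i$ be the set of nodes that reach $v$ in part $i$. The left side of (2) is zero, so the roots reaching $v$ span the matroid.

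By minimality every arc entering $v$ enters a tight set, and hence enters the least tight set containing $v$. So the in-degree of $v$ is at most $\rho(\{v\})=h(K)-|K_{\{v\}}|$. Therefore at most $h(K)$ roots reach $v$, and they form a base. In each part take an arborescence spanning the nodes reachable from its root.

### 5.4 The Other Variations of Lattice Polyhedra

Call columns $a_e:\mathcal L\to\{0,\pm1\}$ on a lattice *ternary* if they are submodular and, along each chain, the nonzero entries of each column are consecutive and have one sign. This is the setting of [GH82]. We do not assume here that $a_e$ vanishes at the top.

**Corollary 5.1.** *Take ternary columns and nonincreasing integral supermodular functions $r_1,\dots,r_k$ that are all nonnegative or all nonpositive. Then every $x\in\mathbb Z_+^E$ with $x(D)\ge\sum_ir_i(D)$ for all $D$ is a sum of vectors $x_i\in\mathbb Z_+^E$ with $x_i(D)\ge r_i(D)$ for all $D$.*

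*Proof.* Add a new top on which everything vanishes. Then (A1–A3) hold, which settles the nonnegative case.

In the nonpositive case also add a new bottom $\bot$ on which everything vanishes. Add an element $g$ whose column is 1 except at $\top$. Choose an integer $M\ge\max_{i,D}|r_i(D)|$, and add $M$ to each $r_i$ except at $\top$. This gives ranks on a cut system. Apply Corollary 3.1(i) with $x_g=kM$. The row $\bot$ forces each part to receive exactly $M$ copies of $g$. Deleting $g$ gives the result. ∎

With entries in $\{0,-1\}$ this treats the packing variation $x(S_D)\le f(D)$ of [HS78], for nonnegative nondecreasing submodular $f$. On the Boolean lattice with matroid rank functions it is the matroid union theorem. On the lattice of antichains of a poset with $f_i\equiv1$ it is Dilworth's theorem.

### 5.5 The Limits of the Model

**Theorem 5.2.** *Let $\mathcal L$ be any finite lattice.*

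*(i) Suppose that $a:\mathcal L\to\mathbb Z$ has $a(\top)=0$ and violates (A2). Then Corollary 3.1(i) fails for some two ranks and some matrix consisting of $a$ and of columns satisfying (A1–A3).*

*(ii) Suppose that $r:\mathcal L\to\mathbb Z$ has $r(\top)=0$ and is not nonincreasing. Then $P(r)$ is not integral for some cut system on $\mathcal L$.*

*Proof.* Take a maximal chain $C_0\prec\dots\prec C_t=\top$ on which the violation occurs. For $j<t$ put
$$g_j(X)=[X\preceq C_j],\qquad u_j(X)=[X\not\succeq C_{j+1}],\qquad b_j=u_j-g_j.$$
Each $g_j$ is a rank, and each $u_j$ satisfies (A1–A3). By Example 1.3, so does each $b_j$.

The $b_j$ are nonnegative and vanish on the chain. If $X$ is off the chain, then $b_j(X)=1$ for the largest $j$ with $C_j\preceq X$. So enough copies of the $b_j$ satisfy all rows off the chain without affecting the rows on it.

(i) Put $d_j=a(C_j)-a(C_{j+1})$ and $p_j=\max\{d_j,0\}$. Then $\sum_jp_j\ge2$, so $p=p^1+p^2$ with nonzero nonnegative integer vectors $p^1,p^2$. Let $r_i=\sum_jp^i_jg_j$.

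Let $x$ consist of one copy of $a$, $p_j-d_j$ copies of each $u_j$, and many copies of each $b_j$. Then $x\in P(r_1+r_2)$, with equality on the chain. In any decomposition both parts must have equality on the chain. If part $i$ contains $a$, subtracting consecutive rows gives $p^i_j\ge d_j$ for all $j$. So $p^i\ge p$, a contradiction.

(ii) Put $d_j=r(C_j)-r(C_{j+1})$, so that some $d_j$ is negative. Use all the columns $b_j$. Also use $u_j$ when $d_j\ge0$, and $2d_jg_j$ when $d_j<0$. The latter columns are allowed by Example 1.3.

The face of $P(r)$ on which all chain rows are tight is nonempty. Subtracting consecutive rows shows that on this face each column $2d_jg_j$ has value $1/2$. ∎

## 6 Final Thoughts

For monotone ranks, both sides of the blocking theory of lattice polyhedra are integral. The path side depends only on submodularity, on the intersection axiom, and on the fact that a column drops once.

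Three questions remain. The algorithm of Theorem 4.3 uses the Ellipsoid method and is polynomial in $r_{\max}$ rather than $\log r_{\max}$. Is there a combinatorial, strongly polynomial algorithm? Frank's greedy algorithm [Fr99] allows operations $\wedge,\vee$ that are not true meets and joins, whereas Lemma 2.2 uses that they preserve the order. Does the decomposition extend to that setting? Finally, Kőnig's edge-colouring theorem and Schrijver's bibranching theorem (see [Sch03]) give integral packings for cut families that violate (A3). Is there a weakening of (A3), for 0/1 ranks, that includes them?
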